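# SHARP GROWTH CONDITIONS FOR THE EXISTENCE OF A MINIMUM IN PROBLEMS OF MAYER WITH ONE DIFFERENTIAL EQUATION

Claude

*Autonomous unpublished manuscript*

The problem considered here, now often named after Herglotz, is to minimize $z(b)$ among the absolutely continuous solutions of

$$z'=h(x,y,y',z),\qquad z(a)=\zeta,\qquad y(a)=\eta,\qquad y(b)=Y. \tag{1}$$

Graves¹ proved that the minimum exists when $h$ is non-negative, convex and superlinear in $y'$, and monotone in $z$. In the decreasing case he needed one more hypothesis, his condition (L): if $h$ is integrable along a curve for one continuous function $z(x)$, then it is integrable for every other. The existence theorem of Cannarsa, Cheng, Jin, Wang and Yan² dispenses with monotonicity but requires $h_z$ to be bounded. We determine how far these hypotheses can be relaxed within the scale of conditions

$$|h_z|\le h\,\theta(h),\qquad \theta \text{ increasing}. \tag{2}$$

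A bounded $\theta$ implies (L). We suppose throughout that $h\ge\Phi(|y'|)$, where $\Phi$ is a given smooth, strictly convex, superlinear function.

If the dependence on $x$ is unrestricted, no improvement is possible. For every $\Phi$ and every unbounded $\theta$, Part I gives a $C^\infty$ function $h$, strictly convex in $y'$, decreasing in $z$ and satisfying (2), for which (1) has no minimum. In particular (L) cannot be omitted from Graves's theorem.

If $h$ is independent of $x$, an improvement is possible, and Part II finds its exact extent. Write $\theta(t)=\kappa(t)\log t$ with $\kappa$ increasing. Starting from a large $t_0$, put $t_{n+1}=\Phi(u_n)$, where $u_n$ is the greatest root of $\Phi(u)=t_n^2u$. Then *all autonomous problems with $h$ of class $C^1$, convex in $y'$, not less than $\Phi$, and subject to (2) have a minimum if and only if*

$$\sum_n \frac1{\kappa(t_n)}=\infty. \tag{3}$$

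If $\Phi$ grows at least like $u^p$ with $p>1$, this is Osgood's condition $\int^\infty dt/(t\theta(t))=\infty$. For slower $\Phi$, Osgood's condition can be insufficient. When $\Phi(u)\sim u\log u$, the bound $|h_z|\le h\log h\,(\log^*h)^\gamma$ guarantees a minimum exactly for $\gamma\le1$, where $\log^*$ is the iterated logarithm.

The same series decides whether the infimum can always be approached by Lipschitz curves. When it converges, we obtain a smooth autonomous problem which satisfies all of Graves's hypotheses and has a Lavrentiev gap. By theorems of Clarke and Vinter and of Alberti and Serra Cassano,³ this cannot happen when $h$ is independent of $z$.

The first example adapts the method of calibration used by Csörnyei, Kirchheim, O'Neil, Preiss and Winter, and by Gratwick, to construct singular minimizers of integrals. Its finite cost concentrated at one point is akin to the gap term of Buttazzo and Mizel.⁴ The existence proof starts from the compactness argument which Graves credits to McShane, and then changes the independent variable, a familiar device for autonomous problems.³ The new elements are an estimate showing that enough of the saving so obtained survives to the end of the interval, and the construction of §§5 and 6.

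> ¹ L. M. Graves, *The existence of an extremum in problems of Mayer*, Transactions of the American Mathematical Society, vol. 39 (1936), pp. 456–471. As is noted there, an earlier condition of Manià implies (L).
>
> ² *Herglotz' variational principle and Lax–Oleinik evolution*, arXiv:1907.05769, Proposition 1.2. For the autonomous case see Cannarsa, Cheng, Wang and Yan, arXiv:1804.03411. The Osgood hypothesis of L. Wang and J. Yan, *Variational principle for contact Tonelli Hamiltonian systems*, arXiv:1505.02918, is of a different kind from ours. It concerns growth in $z$ for bounded $y'$.
>
> ³ Clarke and Vinter, Transactions of the American Mathematical Society, vol. 289 (1985), pp. 73–98; Alberti and Serra Cassano, *Non-occurrence of gap for one-dimensional autonomous functionals*, in *Calculus of Variations, Homogenization and Continuum Mechanics*, 1994.
>
> ⁴ Csörnyei et al., *Universal singular sets in the calculus of variations*, Archive for Rational Mechanics and Analysis, vol. 190 (2008); Gratwick, *Singular sets and the Lavrentiev phenomenon*, arXiv:1503.06694, §2; Buttazzo and Mizel, *Interpretation of the Lavrentiev phenomenon by relaxation*, Journal of Functional Analysis, vol. 110 (1992).

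## PART I. PROBLEMS WITH UNRESTRICTED DEPENDENCE ON $x$

**1. Notation and preliminary remarks.** We write $v$ for the argument $y'$, and $s_+$ for $\max(s,0)$. The words increasing and decreasing are used in the wide sense. The function $\Phi$ is even and of class $C^\infty$, with

$$\Phi\ge2,\qquad \Phi''>0,\qquad \Phi(u)/u\to\infty\quad(u\to\infty).$$

We fix a convex $C^\infty$ function $\Psi$ with $\Psi(s)=0$ for $s\le-1$ and $\Psi(s)=s$ for $s\ge1$. Then $0\le\Psi'\le1$ and $s_+\le\Psi(s)\le(s+1)_+$.

A pair $(y,z)$ of absolutely continuous functions is *admissible* if $z'=h(x,y,y',z)$ almost everywhere. We call $h$ *regular* if $y$ is a single real variable, $h$ is of class $C^\infty$, $h_{vv}>0$, and $h\ge\Phi(v)$.

A regular $h$ which is monotone in $z$ satisfies all the hypotheses of Graves's existence theorem for problem (1), with the possible exception of (L). His restriction to a bounded region is immaterial here, since curves on which $z(b)$ is bounded lie in a fixed rectangle.

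We use his Theorems 1 and 2 for the equation $z'=f(x,z)$, $z(a)=\zeta$, where $f\ge0$ is measurable in $x$ and continuous in $z$.

(G1) *If $f$ increases with $z$, and a bounded measurable $z^0$ satisfies $z^0(x)\ge\zeta+\int_a^xf(s,z^0)\,ds$, then there is a solution $z\le z^0$.*

(G2) *If $f$ decreases with $z$ and $f(x,\zeta)$ is integrable, then there is exactly one solution.*

In the decreasing case $(z_1-z_2)_+$ is decreasing for any two solutions of the differential equation. Thus solutions preserve their order and never draw apart.

**2. A first example.**

THEOREM 1. *Let $\theta$ be positive, increasing and unbounded on $[2,\infty)$. There are numbers $b,Y>0$ and a regular function $h(x,y,v,z)$, defined for $0\le x\le b$, such that*

$$-h\,\theta(h)\le h_z\le0,$$

*and problem (1) with $y(0)=0$, $y(b)=Y$ has no minimum for any $\zeta$ in $[-1,0)$.*

Choose decreasing $C^\infty$ functions $q\ge1$ and $\vartheta>0$ on $(0,\infty)$ which tend to $\infty$ as $s\to0$, so slowly that

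$$\Phi(2q(s))\le s^{-1/2}\ \text{ for small } s,\qquad \vartheta(s)\le\theta\big(\Phi(q(s)/8)\big)\ \text{ for all } s.$$

Let $\chi$ be a decreasing $C^\infty$ function, equal to $1$ on $(-\infty,3]$ and to $0$ on $[4,\infty)$. Take $s_j\to0$ with $\vartheta(s_j)\ge2^j$, and put $w(s)=\sum_j2^{-j}s_j^{-1}\chi(4s/s_j)$. Then $w$ is smooth, decreasing and integrable on $(0,\infty)$, so that $sw(s)\to0$ as $s\to0$. On the other hand

$$\int_0^\epsilon w\vartheta\,ds=\infty\qquad\text{for every }\epsilon>0. \tag{4}$$

For $y\ge0$ define $s=s(y)$ by $y=\int_0^sq$, and for $y>0$ put $p=v/q(s)$. Along a curve in $y>0$ we have $p=ds/dx$. Define

$$Z(s)=\int_0^s[\Phi(q)+6w+1]\,ds,\qquad S(x,s)=Z(s)+1-\frac xs .$$

The derivative of $S$ along a curve is

$$\ell=\Big(Z'(s)+\frac{x}{s^2}\Big)p-\frac1s .$$

Put

$$m=\ell-\Phi(q)-q\Phi'(q)(p-1)-(8p-2)w,\qquad \psi=w\,\Psi(8p-2)+\Psi(m).$$

The function $\psi$ is non-negative and convex in $v$. Since $\Phi$ is strictly convex,

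$$\Phi(v)+\psi\ge\ell,\quad\text{with equality only if } p=1. \tag{5}$$

When $x=s$ and $p=1$ we have $m=1$, and equality does hold.

Since $0\le q\Phi'(q)\le\Phi(2q)$, the quantities $Z'$, $\Phi(q)$, $q\Phi'(q)$ and $w$ are all $o(1/s)$. For $|p|\le1/8$ and $0\le x\le4s$ it follows that $sm\le-1/2+o(1)$. Hence we may fix $b$ so small that $Z(b)\le1/2$, and that $\psi=0$ whenever $|p|\le1/8$, $0\le x\le4s$ and $s\le4b$. Let $Y=\int_0^bq$, and define

$$h=\Phi(v)+\chi(x/s)\,\chi(s/b)\,e^{\vartheta(s)(S-z)}\,\psi\quad(y>0),\qquad h=\Phi(v)\quad(y\le0).$$

The added term vanishes unless $|v|>q(s)/8$. As $q(0+)=\infty$, the function $h$ is smooth across $y=0$, and so is regular. Where the added term does not vanish, $h\ge\Phi(q/8)$, and therefore $0\le-h_z\le\vartheta h\le h\theta(h)$.

Fix $\zeta$ in $[-1,0)$. We show first that every solution of (1) has $z(b)>Z(b)$. Suppose that $z(b)\le Z(b)$. Let $x_1$ be the first point where $y=Y$, and $x_0$ the last earlier point where $y=0$. On $(x_0,x_1]$ put $D=S-z$. Since $x_1\le b$ and $z$ increases, $D(x_1)\ge0$.

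Wherever $D\ge-1/2$ we have $x/s=Z(s)+1-z-D\le3$. At such points both factors $\chi$ equal $1$, so $\psi$ is integrable on compact intervals of such points, and

$$D'=\ell-\Phi(y')-e^{\vartheta D}\psi\le(1-e^{\vartheta D})\psi. \tag{6}$$

Where $-1/2\le D<0$ this gives $D'\le\vartheta\psi|D|$. By Gronwall's inequality, $D$ cannot rise from a negative value to zero. Thus $D\ge0$ on $(x_0,x_1]$. Consequently $x\le3s$ there, which forces $x_0=0$. By (6), $D$ is decreasing.

If $D$ vanished identically, (5) and (6) would give $p=1$ almost everywhere. Then $s=x$, $z=Z(x)$ and $\zeta=0$, contrary to assumption. Hence $D\ge\delta>0$ on some interval $(0,x_2]$.

Let $G=\min(N,w\vartheta)$, a bounded decreasing function of $s$. On $(0,x_2]$ we have $h\ge\delta G(s)(8s'-2)$ and $s\ge x/3$. Therefore

$$z(x_2)-\zeta\ \ge\ 8\delta\int_0^{s(x_2)}G\,ds-2\delta\int_0^{x_2}G(x/3)\,dx\ \ge\ 2\delta\int_0^{x_2/3}G\,ds .$$

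As $N\to\infty$ this contradicts (4).

It remains to show that $Z(b)$ is the infimum. For small $\epsilon$ consider the curve with $s=x/4$ on $[0,\epsilon]$, $s'=7/4$ on $[\epsilon,2\epsilon]$, and $s=x$ on $[2\epsilon,b]$. Along it $\Phi(y')\le(x/4)^{-1/2}$ on $[0,2\epsilon]$, and $h=\Phi(y')$ on $[0,\epsilon]$. By (G2) it gives a solution of (1).

On $[\epsilon,2\epsilon]$ we have $\psi=O(1/\epsilon)$ and $S\le Z(2\epsilon)$. Fix $\delta>0$, and let $\epsilon$ be so small that $Z(2\epsilon)\le\delta$. At the points of this interval where $z\ge2\delta$,

$$z'\le\Phi(y')+e^{-\delta\vartheta(2\epsilon)}\,O(1/\epsilon).$$

Hence $z(2\epsilon)\le2\delta+o(1)$ as $\epsilon\to0$. On $[2\epsilon,b]$ the function $Z(x)$ solves the same differential equation as $z$, so that $z(b)\le Z(b)+2\delta+o(1)$. Since $\delta$ is arbitrary, the theorem is proved.

## PART II. AUTONOMOUS PROBLEMS

**3. An existence theorem.** Let $\kappa\ge1$ be increasing on $[2,\infty)$. For $t\ge\Phi(1)$ let $u(t)$ be the greatest root of $\Phi(u)=t^2u$, and put

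$$\hat t=t^2u(t).$$

The function $u(t)$ exceeds $1$ and increases to $\infty$. Choose $t_0\ge\Phi(1)$ and let $t_{n+1}=\hat t_n$, so that $t_{n+1}\ge t_n^2$. Since $\hat t$ increases with $t$, the validity of (3) does not depend on $t_0$.

For the existence theorem $y$ may be a vector, no monotonicity in $z$ is required, and some dependence on $x$ is allowed. The hypotheses are as follows.

(A) $h$ is of class $C^1$ for $a\le x\le b$ and all $y,v,z$, and is convex in $v$.

(B) $h\ge\Phi(|v|)$.

(C) For every bounded set of points $(y,z)$ there is a constant $c$ such that on this set, for all $x$ and $v$,

$$|h_x|+|h_z|\le c\,\kappa(h)\,h\log h .$$

THEOREM 2. *Suppose that (A), (B), (C) and (3) hold. Then problem (1) has a minimum for all $\eta,Y,\zeta$, and this minimum equals the infimum over Lipschitz curves.*

For example, the theorem applies with $\kappa=1$ to $h=2(1+|v|^2)^{p(x,y,z)}$, for any exponent $p\ge1$ of class $C^1$. Condition (L) fails already for $p=1+e^{-z}$.

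**4. Proof of the existence theorem.** We call $(y,z)$ a *generalized pair* if $y$ is absolutely continuous with the prescribed end values, $z$ is increasing, $h$ is integrable along the pair, and the *excess*

$$\sigma(x)=z(x)-z(a)-\int_a^xh(s,y,y',z)\,ds$$

is increasing. Such a pair is admissible if $\sigma(b)=0$.

LEMMA 1. *Assume (A) and (B). Let $(y_j,z_j)$ be admissible pairs with the prescribed end values of $y$, and let $z_j(a)$ and $z_j(b)$ have finite limits. Then there is a generalized pair for which $z(a)$ and $z(b)$ equal these limits.*

The integrals $\int\Phi(|y_j'|)\,dx$ are bounded. Hence for a subsequence $y_j\to y$ uniformly and $y_j'\to y'$ weakly in $L^1$. By Helly's theorem we may suppose that $z_j\to z$ at every point, and so in $L^1$.

The integral of a continuous non-negative function, convex in $v$, is sequentially lower semi-continuous under strong $L^1$ convergence of $(y,z)$ and weak $L^1$ convergence of $v$.⁵ Applying this on each subinterval, we find that $\sigma$ is increasing.

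> ⁵ A. D. Ioffe, *On lower semicontinuity of integral functionals. I*, SIAM Journal on Control and Optimization, vol. 15 (1977), pp. 521–538.

LEMMA 2. *Assume (A), (B), (C) and (3), and let $(y,z)$ be a generalized pair. There is a sequence of admissible pairs $(y^*,z^*)$ with $y^*$ Lipschitz, with the same end values as $y$ and with $z^*(a)=z(a)$, such that $\limsup z^*(b)\le z(b)$. If $\sigma(b)>0$, then eventually $z^*(b)<z(b)$.*

Write $h_0(x)=h(x,y,y',z)$, and let $t=t_n$ with $n$ large. Constants $C$ will not depend on $n$ or $x$.

*The change of variable.* Fix $R$ so that the set $E_1=\{|y'|\le R\}$ has positive measure. Let $E_2=\{h_0>t(1+|y'|)\}$, which is disjoint from $E_1$ for large $n$. Let $E_3$ be the rest of the interval. Put

$$\alpha=1-\beta\ \text{ on }E_1,\qquad \alpha=1+|y'|\ \text{ on }E_2,\qquad \alpha=1+|y'|/t\ \text{ on }E_3,$$

where the constant $\beta$ makes $\int_a^b\alpha\,dx=b-a$. Off $E_1$ we have $0\le\alpha-1\le(h_0+|y'|)/t$. Hence both $\beta$ and $\tau=\int|\alpha-1|\,dx$ are $O(1/t)$.

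Let $\xi(x)=a+\int_a^x\alpha$ and $y^*=y\circ\xi^{-1}$. Then $|\xi(x)-x|\le\tau$. The curve $y^*$ has the required end values, and is Lipschitz because $|y'|\le t\alpha$.

Put $h_1(x)=h(x,y,y'/\alpha,z)$. Where $\alpha\ge1$, convexity gives $\alpha h_1\le h_0+(\alpha-1)h(x,y,0,z)$. On $E_1$ all the arguments of $h$ are bounded. Therefore

$$\alpha h_1\le h_0+C_0|\alpha-1| \tag{7}$$

with a fixed $C_0$. On $E_1\cup E_2$ we have $h_1\le C$. On $E_3$, for large $n$,

$$\alpha h_1\le2h_0,\qquad h_1\le2\min(h_0,t^2),\qquad h_0\le t_{n+1}. \tag{8}$$

The first inequality follows from (7) and $|y'|\le Ch_0$. The second follows from the first, since $\alpha\ge1$ and $h_0\le t(1+|y'|)\le t^2\alpha$. The third is clear if $|y'|\le1$. Otherwise $\Phi(|y'|)\le h_0\le t^2|y'|$, whence $|y'|\le u(t)$ and $h_0\le\hat t$.

*The sensitivity of the new equation.* Let $\omega(s)=c\,\kappa(s)\,s\log s$, where $c$ is the constant in (C) for the points within distance $1$ of the range of $(y,z)$. Put

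$$m=\alpha\,\omega(2h_1),\qquad M(x)=\int_a^xm\,ds .$$

Let $\nu_j$ be the integral of $h_0$ over the set $\{t_j<h_0\le t_{j+1}\}$. By (8), only the sets with $j\le n$ meet $E_3$. On the part of the $j$th set lying in $E_3$,

$$\log(2h_1)\le6\cdot2^{j-n}\log t_n,\qquad \kappa(2h_1)\le\kappa(4t_n^2)\le\kappa(t_{n+2}).$$

Here we use $2h_1\le4t_{j+1}$ and $\log t_{j+1}\le2^{j+1-n}\log t_n$ when $j<n$, and $2h_1\le4t_n^2$ when $j=n$. On $E_1$, on $E_2$, and where $h_0\le t_0$, we have $m\le C\alpha$. Thus

$$M(b)\le C+C\,\mu_n\,\kappa(t_{n+2})\log t_n,\qquad \mu_n=2^{-n}+\sum_{j=0}^n2^{j-n}\nu_j .$$

Since $h_0$ is integrable, $\sum\mu_n<\infty$. By (3), $\mu_n\kappa(t_{n+2})\to0$ along a subsequence, to which we now restrict $n$. Along it $\kappa(t_{n+2})=o(2^n)=o(\log t)$, and so

$$e^{M(b)}=t^{o(1)},\qquad \omega(2h_1)\le C\,h_1\log^2t. \tag{9}$$

*A comparison function.* Define $d_1$ by

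$$d_1'=C_0|\alpha-1|+m(\tau+d_1),\qquad d_1(a)=0,$$

and put

$$d_2(x)=t^{-1/2}\Big[\sigma(x)-\int_a^xm(s)\,e^{M(s)-M(x)}\sigma(s)\,ds\Big].$$

Then $d_2=t^{-1/2}\sigma-\int_a^xm\,d_2\,ds$. By Gronwall's inequality and the monotonicity of $\sigma$,

$$0\le d_1\le(1+C_0)\,\tau\,e^{M(b)},\qquad t^{-1/2}e^{-M}\sigma\le d_2\le t^{-1/2}\sigma. \tag{10}$$

Let $\bar z=z+d_1-d_2$. By (9) and (10), $\tau+d_1+d_2=O(t^{-1/2})$. Hence $\omega(2h_1)(\tau+d_1+d_2)<h_1$ for large $n$.

Now move the first and last arguments of $h(x,y,y'/\alpha,z)$ along the segment from $(x,z)$ to $(\xi,\bar z)$. So long as $h\le2h_1$, hypothesis (C) shows that $h$ has changed by at most $\omega(2h_1)(\tau+d_1+d_2)$. Thus $h$ never reaches $2h_1$, and the estimate holds on the whole segment. With (7) this gives

$$\alpha\,h(\xi,y,y'/\alpha,\bar z)\le h_0+C_0|\alpha-1|+m(\tau+d_1+d_2).$$

The integral of the right side from $a$ to $x$ is $\bar z(x)-z(a)-(1-t^{-1/2})\sigma(x)$. Therefore

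$$\bar z(x'')-\bar z(x')\ge\int_{x'}^{x''}\alpha\,h(\xi,y,y'/\alpha,\bar z)\,dx\qquad(x'<x''). \tag{11}$$

Let $z^*$ solve the differential equation along $y^*$, with $z^*(a)=z(a)$, on its maximal interval. Put $g=z^*\circ\xi-\bar z$. On any compact interval where $g$ is defined, (11) gives $g(x'')-g(x')\le K\int_{x'}^{x''}\alpha|g|\,dx$ for some $K$.

Suppose $g(x_1)>0$, and let $x_0$ be the supremum of the earlier points at which $g\le0$. Then $g(x)\le K\int_{x_0}^x\alpha g\,ds$ on $[x_0,x_1]$, and Gronwall's inequality gives a contradiction. So $g\le0$, and $z^*$ exists on all of $[a,b]$. By (9) and (10),

$$z^*(b)-z(b)\le d_1(b)-d_2(b)\le t^{-1+o(1)}-t^{-1/2-o(1)}\sigma(b).$$

Both assertions of the lemma follow.

To prove Theorem 2, apply Lemma 1 to a minimizing sequence. Such a sequence exists whenever (1) has a solution. This proviso is needed, because (C) is local in $z$ and does not prevent every solution from becoming infinite before $x=b$. **Accordingly, in Theorem 2 and in every assertion of existence in this paper, including those of the introduction, the class of solutions of (1) is assumed non-empty**, as it is in Graves's theorem.

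We obtain a generalized pair with $z(a)=\zeta$ whose final value is the infimum. By Lemma 2 its excess must vanish, so it is admissible. The same lemma shows that its final value is approached by Lipschitz curves.

**5. Construction in a strip.** We turn to the converse. The example will be assembled from thin horizontal strips. Each strip allows a fast crossing which raises $z$ very little, but a crossing which ends appreciably below a prescribed level of $z$ must lose time. By the *duration* of a pair we mean the length of its $x$-interval.

LEMMA 3. *Let $\kappa$ be unbounded and $t$ sufficiently large. Put*

$$u=u(t),\qquad k=\min(\kappa(t),\log t),\qquad r=\min(u/8,\log t).$$

*There is a number $l$ with $t^{-5/2}\le l\le t^{-2}$ such that, for every real $\bar\eta$ and every $\bar\zeta$ in $[-1,1]$, some regular function $H(y,v,z)$ has the following properties.*

*(a) We have $-\kappa(H)H\log H\le H_z\le0$, and $H_z/H$ is bounded. Moreover $H=\Phi(v)$ for $v\le r$, and also for $y$ outside a compact subset of $(\bar\eta-l,\bar\eta)$.*

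*(b) Along the segment of slope $u$ from $y=\bar\eta-l$ to $y=\bar\eta$, the solution with initial value $\bar\zeta-17/k$ has final value at most $\bar\zeta$.*

*(c) If an admissible pair with $-1\le z\le1$ passes from $y=\bar\eta-l$ to $y=\bar\eta$, and has duration $\tau$ and final value $z_e$, then*

$$\tau\ge l/u+2t^{-3}(\bar\zeta-z_e)_+-\hat t^{\,-4}.$$

We may suppose $r\ge2$ and $k\ge16$. Put

$$\epsilon=\hat t^{\,-5},\qquad l_0=\frac8{kt^2},\qquad l=l_0+2\epsilon,\qquad B=2t^2 .$$

The bounds on $l$ hold for large $t$. Let $J=[\bar\eta-l+\epsilon,\ \bar\eta-\epsilon]$, an interval of length $l_0$. Choose smooth functions $\chi_0(y),\chi_1(y)$ with compact support in $(\bar\eta-l,\bar\eta)$, such that $0\le\chi_1\le1$ with $\chi_1=1$ on $J$, and $0\le\chi_0\le1-\epsilon$ with $\chi_0=1-\epsilon$ on the support of $\chi_1$. Define

$$\Gamma(y)=\bar\zeta-B(1-r/u)(\bar\eta-y),\qquad \delta(d)=\epsilon\,\Psi(d/\epsilon-1),$$

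$$P(v)=t^2\,\Psi(v-2r),\qquad \Lambda(v)=P\log(1+P),\qquad W(v)=\epsilon^{-2}\,\delta(v-u)^2,$$

$$H=\Phi(v)+\chi_0\,\Psi\big(B(v-r)-\Phi(v)\big)+\chi_1\big[k\,\delta(\Gamma(y)-z)\,\Lambda(v)+W(v)\big].$$

The second derivative in $v$ of the sum of the first two terms is at least $(1-\chi_0)\Phi''>0$. The functions $\Lambda$ and $W$ are smooth, non-negative and convex. Hence $H$ is regular. It reduces to $\Phi$ where (a) requires.

We have $0\le-H_z\le\chi_1k\Lambda$. Since $W$ grows quadratically as $v\to+\infty$, the quotient $H_z/H$ is bounded. On the support of $\chi_1$, the first two terms of $H$ have sum at least $(1-\epsilon)B(v-r)$, so that

$$H\ge t^2(v-r). \tag{12}$$

If also $\Lambda\ne0$, then $v>2r-1$ and $P\le t^2(v-2r+1)$, whence $H\ge P+t^2$. At such points $k\le\kappa(H)$ and $\Lambda\le H\log H$. This proves (a).

For (b), observe that $B(u-r)\ge\frac74t^2u\ge\Phi(u)+1$. When $v=u$ and $z\ge\Gamma(y)$, we therefore have $H\le B(u-r)$. This number is the derivative of $\Gamma(y)$ along the segment. Also $\Gamma(\bar\eta-l)\ge\bar\zeta-Bl\ge\bar\zeta-17/k$. So the solution satisfies $z\le\Gamma(y)$ throughout, and ends at or below $\bar\zeta$.

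For (c), select a part of the pair which runs from the lower to the upper end of $J$ without leaving $J$. Let $\tau_0$ be its duration. All integrals below are taken over this part, so that $\int H\,dx\le2$.

On $J$ we have $(v-u)/\epsilon\le1+W^{1/2}\le H$. Hence $(1-v/u)_+\le1-v/u+\epsilon H$, and

$$\int(1-y'/u)_+\,dx\le L,\qquad\text{where}\quad L=\tau_0-l_0/u+2\epsilon .$$

In particular $L\ge0$. Put $D=(\Gamma(y)-z-\epsilon)_+$. Then $D\le2$ and $D\le\delta(\Gamma-z)$. With the help of (12) we get $H\ge B(v-r)-2\epsilon H+k\Lambda D$ on $J$. Therefore

$$D'\le Br(1-y'/u)_++2\epsilon H-k\Lambda(y')D$$

almost everywhere. The final value of $D$ satisfies

$$D_e\le2Q+BrL+4\epsilon,\qquad Q=\exp\Big(-k\int\Lambda(y')\,dx\Big). \tag{13}$$

Let $\bar v=l_0/\tau_0$ be the mean slope. If $\bar v\ge4r$, then $P(\bar v)\ge t^2\bar v/2$. Jensen's inequality and the relation $kt^2l_0=8$ then give

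$$Q\le e^{-k\tau_0\Lambda(\bar v)}\le\big(2/(t^2\bar v)\big)^4 .$$

It follows that $Q\le4r/\bar v$ for every $\bar v$, this being trivial when $\bar v<4r$.

If $\bar v\ge u/2$, then $\bar v\ge4r$ and $Q\le(4/\hat t)^4$. If $\bar v<u/2$, then $L\ge\tau_0/2$ and $Q\le8rL/l_0=rkt^2L$. At the upper end of $J$ we have $\Gamma\ge\bar\zeta-B\epsilon$, and $z$ increases afterwards. In either case, therefore, (13) gives

$$(\bar\zeta-z_e)_+\le D_e+(B+1)\epsilon\le2r(k+1)t^2L+2(4/\hat t)^4+(B+5)\epsilon .$$

Since $r,k\le\log t$ and $L\le\tau-l/u+4\epsilon$, we obtain for large $t$

$$2t^{-3}(\bar\zeta-z_e)_+\le L+4^5t^{-3}\hat t^{\,-4}+\epsilon\le\tau-l/u+\hat t^{\,-4}.$$

This is (c).

**6. Sharpness of the existence theorem.**

THEOREM 3. *Suppose $\sum1/\kappa(t_n)<\infty$. There are a regular function $h(y,v,z)$ with*

$$-\kappa(h)\,h\log h\le h_z\le0,$$

*an interval $[0,b]$, and end values $\eta,Y$, such that for every $\zeta$ in $[-1,-1/2]$ the infimum in problem (1) equals $1$ and is not attained.*

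Let $u_n,k_n,r_n,l_n$ be the numbers of Lemma 3 for $t=t_n$. Since $\log t_n$ grows at least geometrically, $\sum1/k_n<\infty$. After discarding initial terms of the sequence, we may suppose that the lemma applies to every $t_n$, that every $r_n\ge2$, and that

$$\sum_n\Big(\frac{17}{k_n}+\frac3{t_{n+1}}\Big)<\frac12. \tag{14}$$

Put $Y=t_1^{-4}$, so that $Y\Phi(1)\le1$. Let $\eta_0=0$, $\eta_{n+1}=\eta_n-l_n$, and $\eta=\lim\eta_n$.

We take $h=\Phi(v)$ for $y\ge0$ and for $y\le\eta$. On $[\eta_{n+1},\eta_n]$ we take the function $H$ of Lemma 3, with $t=t_n$, $\bar\eta=\eta_n$, and a level $\bar\zeta=\zeta_n$ to be chosen. Because $r_n\to\infty$, property (a) shows that $h$ is smooth across $y=\eta$. It is therefore regular, and it satisfies the required inequality.

*Choice of the levels.* Suppose $h$ has been defined for $y\ge\eta_n$. For $-1\le\zeta\le1$, consider the admissible pairs lying in $y\ge\eta_n$ which start with $y=\eta_n$, $z=\zeta$ and end with $y=Y$, $z\le1$. Let $T_n(\zeta)$ be the infimum of their durations, or $+\infty$ if there are none.

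In this region $h_z/h$ is bounded. By (G2), the curve of such a pair therefore has a solution for every lower initial value, and that solution stays lower. Thus $T_n$ is increasing.

We shall choose $\zeta_n$ so that $\tau_n=T_n(\zeta_n)$ is finite and

$$T_n(\zeta)\ge\tau_n-t_n^{-3}(\zeta_n-\zeta)_+-t_{n+1}^{-4}\qquad(-1\le\zeta\le1). \tag{15}$$

Take $\zeta_0=0$. The segment of slope $1$ gives $\tau_0\le Y=t_1^{-4}$, so (15) holds for $n=0$.

Once $\zeta_n$ is chosen, $h$ is defined for $y\ge\eta_{n+1}$. Consider a pair entering into the definition of $T_{n+1}$, and let $z_e$ be the value of $z$ at its first arrival at $y=\eta_n$. The part up to that point is subject to (c). The part after its last visit to $\eta_n$ has duration at least $T_n(z_e)$. Adding (c) and (15), we get

$$T_{n+1}(\zeta)\ge\tau_n+l_n/u_n-2t_{n+1}^{-4}\qquad(-1\le\zeta\le1). \tag{16}$$

For $\zeta'=\zeta_n-17/k_n$, property (b) gives

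$$T_{n+1}(\zeta')\le\tau_n+l_n/u_n. \tag{17}$$

Let $\zeta_{n+1}$ be a point of $[-1,\zeta']$ at which $T_{n+1}(\zeta)-t_{n+1}^{-3}\zeta$ is within $t_{n+2}^{-4}$ of its infimum on that interval. Then (15) holds for $n+1$, by this choice when $\zeta\le\zeta_{n+1}$ and by monotonicity otherwise. Comparison with $\zeta'$, together with (16) and (17), gives

$$t_{n+1}^{-3}(\zeta'-\zeta_{n+1})\le3t_{n+1}^{-4}.$$

Thus $0<\zeta_n-\zeta_{n+1}\le17/k_n+3/t_{n+1}$. By (14) the construction continues indefinitely, and $\zeta_n$ decreases to a limit $\zeta_\infty>-1/2$.

By (16) and (17), $\tau_{n+1}-\tau_n$ lies between $l_n/u_n-2t_{n+1}^{-4}$ and $l_n/u_n$. Hence $b=\lim\tau_n$ exists, and

$$b\le\tau_n+l_n/u_n+2t_{n+1}^{-2}. \tag{18}$$

In each of the pairs considered, the part after the last visit to $y=0$ has a duration $s$ with $s\Phi(Y/s)\le2$, by Jensen's inequality. Since $\Phi$ is superlinear, $s$ is at least some fixed $s_*>0$. In particular $b>0$.

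*The lower bound.* We prove the following statement.

(∗) *If an admissible pair on $[0,b]$ has $y(0)=\eta$, $y(b)=Y$, $z(0)\ge-1$ and $z(b)\le1$, then $z(0)\ge\zeta_\infty$, and $y$ is not Lipschitz.*

Let $x_n$ be the first point where $y=\eta_n$, and put $e_n=(\zeta_n-z(x_n))_+$. The pair crosses the $n$th strip just before $x_n$, and $b-x_n\ge T_n(z(x_n))$. From (c), (15) and (18),

$$l_n/u_n+2t_n^{-3}e_n-t_{n+1}^{-4}\ \le\ x_n\ \le\ l_n/u_n+t_n^{-3}e_n+3t_{n+1}^{-2}.$$

Since $t_{n+1}\ge t_n^2$, it follows that $e_n\le4/t_n$. Since $l_n\ge t_n^{-5/2}$, it follows also that $x_n/l_n\to0$. Thus $x_n\to0$ and $z(0)=\lim z(x_n)\ge\zeta_\infty$. Moreover $(y(x_n)-y(0))/x_n\ge l_n/x_n\to\infty$. This proves (∗).

In particular, for $-1\le\zeta\le-1/2$ every solution of (1) has $z(b)>1$.

*The infimum.* Fix such a $\zeta$. Follow the segment of slope $1$ from $\eta$ to $\eta_n$. On it $h=\Phi(1)$, so for large $n$ we arrive with $z<\zeta_n$. Continue along the curve of a pair for $T_n(\zeta_n)$ whose duration is at most $\tau_n+1/n$. The resulting pair ends with $z\le1$ and has duration $b+\epsilon_n$, where $\epsilon_n\to0$.

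Replace its part after the last visit to $y=0$, of duration $s\ge s_*$, by a segment of duration $s-\epsilon_n$. In this region $h=\Phi(v)$. By Jensen's inequality and the uniform continuity of $s\Phi(Y/s)$ on $[s_*/2,\,b+1]$, the final value of $z$ is now at most $1+o(1)$. The duration is exactly $b$, and the theorem is proved.

Reversing this example gives one in which $h$ increases with $z$, so that Graves's theorem applies without (L).

THEOREM 4. *Suppose $\sum1/\kappa(t_n)<\infty$. There are a regular function $\tilde h(y,v,z)$ with*

$$0\le\tilde h_z\le\kappa(\tilde h)\,\tilde h\log\tilde h$$

*and end conditions for which problem (1) has a minimum not exceeding $1/2$, while every Lipschitz curve with the given end values has a solution with $z(b)>1$.*

Let $j$ be smooth, with $0\le j'\le1$, $j(z)=z$ for $z\ge-1$, and $j$ constant for $z\le-2$. With $h$ as in Theorem 3, put

$$\tilde h(y,v,z)=h(-y,\,v,\,j(-z)),\qquad y(0)=-Y,\quad y(b)=-\eta,\quad \zeta=-1 .$$

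The reflection $(y(x),z(x))\mapsto(-y(b-x),-z(b-x))$ exchanges the admissible pairs of $h$ having $z\ge-1$ with those of $\tilde h$ having $z\le1$.

Since $\tilde h$ does not depend on $z$ for $z\ge2$, every Lipschitz curve has a solution on $[0,b]$. By (∗), that solution has $z(b)>1$.

Now reflect a minimizing sequence of Theorem 3 for $\zeta=-1/2$. We get admissible pairs of $\tilde h$ with $z(0)\to-1$ and $z(b)=1/2$. Lemma 1 gives a generalized pair with these end values, and (G1) then gives a solution of (1) with $z(b)\le1/2$. The same two steps, applied to a minimizing sequence for $\tilde h$, show that the minimum is attained.

**7. Special cases.** Fix $\Phi$ and $\kappa$, and consider the autonomous problems satisfying (A), (B), (C) for which (1) has a solution. Theorems 2, 3 and 4 show that three statements are equivalent: condition (3) holds; every such problem has a minimum; in every such problem the infimum is approached by Lipschitz curves. We evaluate (3) in three cases.

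Suppose first that $\Phi(u)\ge u^p$ for large $u$, with $p>1$. Then $t^2\le\hat t\le t^{2p/(p-1)}$ for large $t$. The integrals of $1/(t\log t)$ over $[t_n,t_{n+1}]$ lie between two positive constants, and so (3) is equivalent to

$$\int^\infty\frac{dt}{\kappa(t)\,t\log t}=\infty .$$

Thus $h_z$ may grow like $h\log h\log\log h$, but not like $h\log h\,(\log\log h)^{1+\epsilon}$. No strengthening of the coercivity changes this.

Suppose next that $\Phi(u)\sim u\log u$. Then $\log u(t)\sim t^2$, so that $e^t\le\hat t\le\exp(e^t)$ for large $t$. Let $\log^*t$ be the number of times the logarithm must be applied to $t$ to obtain a number not exceeding $1$. For large $n$, the difference $\log^*t_{n+1}-\log^*t_n$ is $1$ or $2$. Hence $\kappa=(\log^*t)^\gamma$, with $\gamma\ge0$, satisfies (3) exactly when $\gamma\le1$. For $\gamma>1$ the minimum can fail to exist although Osgood's integral diverges.

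Finally, the bounded functions $\kappa$ are the only ones which serve for every $\Phi$. They clearly satisfy (3). If $\kappa$ is unbounded, take an increasing function $N(t)\ge t$ with $\kappa(N(t))\ge t$, and choose $\Phi$ growing so slowly that $\Phi'(N(t))\le t$ for large $t$. For large $t$ we then have $\Phi(N(t))\le t^2N(t)$, so that $\hat t\ge u(t)\ge N(t)$. Hence $\kappa(t_{n+1})\ge t_n$ for large $n$, and the series converges. Under Graves's assumption of mere superlinearity, therefore, $|h_z|\le c\,h\log h$ is the best condition of the form (C) for autonomous problems.
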